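\documentclass[a4paper]{article}
\usepackage{geometry,amssymb,amsmath,amsthm,mathrsfs}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newcommand{\A}{\mathscr{A}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\din}{\delta_{\mathrm{in}}}
\newcommand{\dfin}{\delta_{\mathrm{fin}}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\zero}{\mathrm{zero}}

\begin{document}
\title{Logic of Awareness for Common Knowledge:\\ The Boundary of Axiomatizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who lacks a concept may fail to know facts that she is able to express, and she may believe that others lack concepts that she has. Kubono's Awareness Logic with Partitions and Chains ($\mathcal{ALPC}$) models both phenomena for finitely many chains of nested belief. It leaves common knowledge open.

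We add common explicit knowledge, defined as the conjunction of all nested explicit knowledge in a group, and determine when the resulting logic can be axiomatized. Assume at least two agents and infinitely many atoms, and fix the set $D$ of depths of belief at which awareness may shrink. If $D$ is finite, the logic has the finite model property and is \textsc{ExpTime}-complete. If $D$ is infinite, validity is $\Pi^1_1$-hard, so there is no recursive axiomatization. The lower bound uses only the knowledge and common knowledge of two agents. There is no recursive axiomatization even for finite models in which one atom is lost at one, arbitrarily large, depth. We prove two companion results. Satisfiability with common knowledge is $\Sigma^1_1$-hard on lattices of state spaces whose projections need not preserve knowledge. For infinite $D$, it is undecidable whether an action of a finite two-player game is played in equilibrium under some finite information structure and awareness hierarchy.
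\end{abstract}

\section{Introduction}

Logics of awareness separate what an agent's information entails, her \textit{implicit knowledge}, from what she actually knows, her \textit{explicit knowledge} \cite{FH}. Kubono's logic $\mathcal{ALPC}$ \cite{K} develops this distinction through two ideas. First, an agent cannot tell apart worlds that differ only in atoms of which she is unaware. A missing concept therefore coarsens her information. Second, what matters in a nested statement is the awareness that one agent ascribes to another. The sentence ``$a$ knows that $b$ knows that $a$ knows $p$'' becomes
\[E_{(a)}E_{(a,b)}E_{(a,b,a)}\,p.\]
Each subscript is a \textit{chain} with its own awareness set, and these sets may shrink as the chain grows.

$\mathcal{ALPC}$ has finitely many chains. The first direction that \cite{K} leaves open is common knowledge as it appears to agents of limited awareness, the notion needed for agreement \cite{Aumann} and for games. Common knowledge is the conjunction of all the nested statements, so it involves every chain. No fixed finite set of chains determines it.

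\begin{exa}
Firm $a$ builds a plant ($p$) whenever a subsidy is offered ($q$), and may also build it otherwise. Firm $b$ observes only whether the subsidy is offered. It is offered. Each firm is aware of the subsidy, believes that the other is, and so on for a while. From some depth $\ell$ on, the imagined firms have never heard of it.
\end{exa}

An imagined $b$ who has never heard of the subsidy cannot infer that the plant is built. Hence $p$ is not common explicit knowledge, although it passes every test of depth less than $\ell$.

One would like a proof system for this notion. We determine exactly when one exists, in terms of the set $D$ of depths at which awareness is allowed to shrink. A finite set of chains, as in \cite{K}, gives a finite $D$. For at least two agents and an infinite supply of atoms, we prove the following.
\begin{itemize}
\item For each finite $D$, $\mathcal{ALPC}$ with common explicit knowledge has the finite model property and is \textsc{ExpTime}-complete (Theorem~\ref{fin}).
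\item For each infinite $D$, however sparse, validity is $\Pi^1_1$-hard. It is $\Pi^1_1$-complete if $D$ is decidable, in particular if awareness is unrestricted (Theorem~\ref{inf}).
\item Validity is not recursively enumerable even on finite models whose awareness sets have the form in Example~1, with $\ell$ unbounded (Theorem~\ref{one}).
\end{itemize}
The last two results use only the ordinary language of knowledge and common knowledge for two agents. This language has no awareness operators, quantifiers, updates or temporal operators, and the facts at a world never change.

The proofs treat depth of belief as time. A loss of awareness can only merge information sets, but we show that a suitable merger can erase one piece of nested knowledge and expose another. This gives a rewritable memory. When there is only one loss, we use it as a deadline against which distances in the model are measured.

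We then turn to two settings from economics. Galanis \cite{G13} models ignorance caused by unawareness with a lattice of state spaces and without chains. With the usual truth clause for knowledge, common knowledge is not recursively axiomatizable on those structures either (Theorem~\ref{lat}). In a finite Bayesian game, the actions played in equilibrium under some information structure are found by linear programming \cite{BM}. Once awareness may shrink at unbounded depths, the corresponding problem is undecidable (Theorem~\ref{game}). That reduction uses games with payoff ties.

\paragraph*{Overview}
Section 2 defines the logic and formalizes the example. Section 3 proves the dichotomy and the theorem on a single loss. Section 4 treats lattices and games. Section 5 discusses related work, and Section 6 concludes.

\section{$\mathcal{ALPC}$ with Common Explicit Knowledge}

\subsection{Language}
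Fix a countably infinite set $\mathcal P$ of atoms and a finite set $\mathcal G$ of agents containing two distinct agents $a,b$. A \textit{chain} is a non-empty finite sequence of agents in which adjacent members differ. Nothing is lost by this restriction, since \cite{K} identifies a chain with the result of deleting immediate repetitions. The \textit{depth} of a chain $\theta$ is its length $|\theta|$, and $\preceq$ is the prefix order. A \textit{view} is a chain or the empty sequence $\varepsilon$. For a view $\eta$, let $\eta i$ be $\eta$ if $\eta$ ends with $i$, and $\eta$ followed by $i$ otherwise. For a word $u$ of agents, $\eta u$ is defined by iteration.

The language is
\[\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid I_i\varphi\mid A_\theta\varphi\mid[\approx]_\theta\varphi\mid C_\theta\varphi\mid E_i\varphi\mid E^*_G\varphi,\]
where $\theta$ is a chain and $\emptyset\ne G\subseteq\mathcal G$. We put $E_\theta\varphi:=A_\theta\varphi\wedge C_\theta\varphi$. Only the last two operators of the grammar are new. The formula $E_i\varphi$ says that $i$, as imagined in the current view, explicitly knows $\varphi$. The formula $E^*_G\varphi$ says that $\varphi$ is common explicit knowledge in $G$.

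We write $\hat E_i$ for $\neg E_i\neg$, $E^*$ for $E^*_{\{a,b\}}$, and $\At(\varphi)$ for the set of atoms in $\varphi$. A \textit{core formula} is one whose only modal operators are $E_a$, $E_b$ and $E^*$.

\subsection{Semantics}
The models are those of \cite{K}, with all chains present.

\begin{df}
A model $M=\langle W,\{\sim_i\},V,\{\A_\theta\}\rangle$ has a non-empty set $W$, equivalence relations $\sim_i$ on $W$, a valuation $V:\mathcal P\to2^W$, and non-empty sets $\A_\theta\subseteq\mathcal P$ such that $\theta\preceq\theta'$ implies $\A_{\theta'}\subseteq\A_\theta$. It is finite if $W$ is finite. We write $w\approx_\theta v$ if $w$ and $v$ agree on all atoms in $\A_\theta$. If $\theta$ ends with $i$, then $R_\theta$ is the least equivalence relation containing $\sim_i$ and $\approx_\theta$.
\end{df}

\begin{df}
Formulas are evaluated at a world and a view. Atoms are read from $V$, the Boolean clauses are standard, and
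\begin{align*}
w,\eta\vDash I_i\varphi&\iff v,\eta\vDash\varphi\text{ whenever }w\sim_iv;\\
w,\eta\vDash A_\theta\varphi&\iff\At(\varphi)\subseteq\A_\theta;\\
w,\eta\vDash[\approx]_\theta\varphi&\iff v,\theta\vDash\varphi\text{ whenever }w\approx_\theta v;\\
w,\eta\vDash C_\theta\varphi&\iff v,\theta\vDash\varphi\text{ whenever }wR_\theta v;\\
w,\eta\vDash E_i\varphi&\iff w,\eta\vDash A_{\eta i}\varphi\wedge C_{\eta i}\varphi;\\
w,\eta\vDash E^*_G\varphi&\iff w,\eta\vDash E_{i_1}\cdots E_{i_n}\varphi\text{ for all }n\ge1\text{ and }i_1,\dots,i_n\in G.
\end{align*}
Satisfiability and validity refer to pairs $w,\varepsilon$.
\end{df}

Formulas of $\mathcal{ALPC}$ do not depend on the view and keep their meaning. At the empty view, $E_aE_bE_ap$ is equivalent to $E_{(a)}E_{(a,b)}E_{(a,b,a)}p$. So $E^*_Gp$ is precisely the conjunction of the nested statements of \cite{K} for the group $G$.

\begin{df}
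Let $D\subseteq\{2,3,\dots\}$. A $D$-model is a model in which $\A_{\theta i}=\A_\theta$ for all chains $\theta$ and agents $i$ with $|\theta i|\notin D$.
\end{df}

A model given on the chains of depth at most $\ell$ becomes a $\{2,\dots,\ell\}$-model if longer chains inherit the awareness sets of their prefixes of depth $\ell$. Every model is a $\{2,3,\dots\}$-model.

\subsection{Properties}
We use three immediate consequences of the definitions.
\begin{itemize}
\item \textit{Monotonicity.} If $\theta\preceq\theta'$ and both end with the same agent, then $R_\theta\subseteq R_{\theta'}$.
\item \textit{Contraction.} $E_iE_i\varphi$ and $E_i\varphi$ are equivalent at every view.
\item \textit{Reachability.} $E_G^*\varphi$ holds at $w,\eta$ iff two conditions hold. First, $\At(\varphi)\subseteq\A_{\eta u}$ for every non-empty word $u$ over $G$. Second, $\varphi$ holds at every pair reached from $(w,\eta)$ by one or more steps $(v,\zeta)\to(v',\zeta i)$ with $i\in G$ and $vR_{\zeta i}v'$.
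\end{itemize}

\subsection{Formalization of the Example}
Let $W=\{w_1,w_2,w_3\}$, $V(p)=\{w_1,w_2\}$ and $V(q)=\{w_1\}$. Let $\sim_a$ be the identity, and let $\sim_b$ have the classes $\{w_1\}$ and $\{w_2,w_3\}$. Put $\A_\theta=\{p,q\}$ if $|\theta|<\ell$, and $\A_\theta=\{p\}$ otherwise.

For $|\theta|<\ell$, the $R_\theta$-class of $w_1$ is $\{w_1\}$. Hence $w_1,\varepsilon\vDash E_{i_1}\cdots E_{i_n}p$ for $n<\ell$. For $|\theta|\ge\ell$ we have $w_1\approx_\theta w_2$, so $R_\theta$ is total if $\theta$ ends with $b$. Thus $E^*p$ fails at $w_1$, although every chain is aware of $p$.

\section{Axiomatizability}

\subsection{Finitely Many Depths}
We begin with the positive half. We use the facts that propositional dynamic logic with converse (CPDL) has the finite model property and is decidable in exponential time \cite{FL,Vardi}.

\begin{thm}\label{fin}
Let $D$ be finite. Every formula that has a $D$-model has a finite $D$-model, and validity over $D$-models is \textsc{ExpTime}-complete. The decision procedure is uniform in $D$.
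\end{thm}
\begin{proof}
Put $D_1=D\cup\{1\}$ and $\ell=\max D_1$. The \textit{type} of a chain $\theta$ consists of its last agent and its prefix of length $\min(|\theta|,\ell)$. The view $\varepsilon$ has its own type. There are finitely many types, and the type of $\eta i$ is determined by $i$ and the type of $\eta$. So the types form a finite automaton. In a $D$-model, $\A_\theta$, $R_\theta$ and truth at a view depend on the view only through its type. Let $\theta^-$ be the longest prefix of $\theta$ with length in $D_1$.

Given $\varphi$, try every family of sets $B_\eta\subseteq\At(\varphi)$, for $|\eta|\in D_1$, that decreases along $\preceq$. The set $B_{\theta^-}$ stands for $\A_\theta\cap\At(\varphi)$. Take atomic programs $s_i$, and $e_\eta$ for $|\eta|\in D_1$. Write $\pi^\pm$ for the union of $\pi$ and its converse. Represent $\sim_i$, $\approx_\theta$ and $R_\theta$, for $\theta$ ending with $i$, by
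\[(s_i^\pm)^*,\qquad\Big(\bigcup_{\eta\preceq\theta}e_\eta^\pm\Big)^*,\qquad\Big(s_i^\pm\cup\bigcup_{\eta\preceq\theta}e_\eta^\pm\Big)^*.\]
Require $p\to[e_\eta^\pm]p$ for $p\in B_\eta$.

For each subformula $\psi$ and type $t$, take a variable $x_{\psi,t}$ and require it to obey its truth clause. Awareness conditions are constants determined by the $B_\eta$. For $E^*_G\psi$, the remaining condition is $\bigwedge_{t'}[\rho_{t,t'}]x_{\psi,t'}$. Here $\rho_{t,t'}$ is a regular expression for the non-empty $G$-paths from $t$ to $t'$ in the automaton, with each transition replaced by the program for the relation $R$ of its target. Put all requirements under the box for the iterated union of all atomic programs and their converses, and conjoin $x_{\varphi,\varepsilon}$. For fixed $D$ and $\mathcal G$, this CPDL formula has polynomial size.

A $D$-model of $\varphi$ satisfies one of these formulas, with $s_i$ read as $\sim_i$ and $e_\eta$ as $\approx_\eta$. Conversely, take a finite connected model of one of them. For $|\eta|\in D_1$, name each class of the program for $\approx_\eta$ by a fresh atom. Let $\A_\theta$ consist of $B_{\theta^-}$ and the names introduced for all $\eta\succeq\theta^-$. These sets decrease along chains and change only at depths in $D$. Every atom in $\A_\theta$ is constant on the classes of the program for $\approx_\theta$, and the names for $\theta^-$ separate those classes. Hence the programs denote the intended relations, and we have a finite $D$-model of $\varphi$. There are exponentially many families $(B_\eta)$, so the procedure runs in exponential time.

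For hardness, satisfiability in two-agent $\mathbf{S5}$ with common knowledge is \textsc{ExpTime}-hard, and that logic has the finite model property \cite{HM}. Read such a formula $\varphi$ as a core formula, and consider $E^*(\varphi\vee\neg\varphi)\wedge(\hat E_a\hat E_b)^\ell\varphi$. In a $D$-model of this formula, $\varphi$ holds at a chain $\theta$ of depth $2\ell$, beyond which awareness is constant and includes $\At(\varphi)$. So $R_{\theta a}$ and $R_{\theta b}$ give an $\mathbf{S5}$ model of $\varphi$. Conversely, in a finite $\mathbf{S5}$ model of $\varphi$, name every world by a fresh atom and put $\A_\theta=\mathcal P$.
\end{proof}

\subsection{Stage Structures}
For the negative half, we introduce an auxiliary language in which some atoms may change their truth values. \textit{Stage formulas} are built from \textit{rigid} and \textit{flexible} atoms with the Boolean connectives, $\Box$ and $\Box^+$. We put $\Box^*\chi:=\chi\wedge\Box^+\chi$ and write $\Diamond,\Diamond^+,\Diamond^*$ for the duals.

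\begin{df}
A stage structure consists of a set $X$, reflexive relations $S_0,S_1,\dots$ on $X$ with $S_s\cup S_s^{-1}\subseteq S_{s+1}$, and a valuation on points $(x,s)\in X\times\mathbb N$ in which rigid atoms depend only on $x$. The successors of $(x,s)$ are the points $(x',s+1)$ with $xS_sx'$. The operator $\Box$ ranges over successors, and $\Box^+$ over points reached in one or more steps. A formula is satisfied in the structure if it holds at some point $(x_0,0)$.

A graph structure is a stage structure with $X$ countable and all $S_s$ equal. It changes at $s\ge1$ if the valuations at stages $s-1$ and $s$ differ.
\end{df}

We translate stage formulas into core formulas. The translation fixes rigid atoms and commutes with the Boolean connectives. For flexible atoms $f$ and the modalities, put
\[f^\circ=\hat E_aE_bf,\qquad(\Box\chi)^\circ=E_aE_bE_a\chi^\circ,\qquad(\Box^+\chi)^\circ=E_aE_bE^*E_a\chi^\circ.\]
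By contraction, $(\Box^+\chi)^\circ$ is equivalent to the conjunction of all $(\Box^n\chi)^\circ$ with $n\ge1$. Indeed, both reduce to the strings of operators indexed by the words $a(ba)^n$. Finally, put
\[\psi^\#:=E^*(\psi^\circ\vee\neg\psi^\circ)\wedge(\hat E_a\psi^\circ\vee\hat E_b\hat E_a\psi^\circ).\]
In the next two proofs, $\theta_0$ is $(a)$ or $(b,a)$, and $\theta_s=\theta_0(ba)^s$.

\begin{lemma}\label{sound}
If $\psi^\#$ has a model, then $\psi$ is satisfied in a stage structure.
\end{lemma}
\begin{proof}
The first conjunct makes every chain over $\{a,b\}$ aware of $\At(\psi)$. The second makes $\psi^\circ$ true at some pair $x_0,\theta_0$. Put $X=W$, and let $S_s$ be $R_{\theta_s}$ followed by $R_{\theta_sb}$ followed by $R_{\theta_{s+1}}$. The three factors are equivalence relations, so monotonicity gives $S_s\cup S_s^{-1}\subseteq S_{s+1}$. Read rigid atoms from $V$, and let a flexible $f$ hold at $(w,s)$ iff $w,\theta_s\vDash f^\circ$. By induction, a subformula $\chi$ of $\psi$ holds at $(w,s)$ iff $w,\theta_s\vDash\chi^\circ$.
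\end{proof}

The converse is the central construction. One lost atom is enough to rewrite all the flexible atoms at all vertices.

\begin{lemma}\label{real}
Let $\psi$ be satisfied in a graph structure that changes only at stages in a finite or infinite sequence $0<s_1<s_2<\cdots$. Let $r\in\{1,2\}$. Then $\psi^\#$ has a model in which
\[\A_\theta=\mathscr B\cup\{q_k: |\theta|<2s_k+r\}\]
for a fixed set $\mathscr B$ and distinct atoms $q_k\notin\mathscr B$. If the graph and the sequence are finite, so are $W$ and $\mathscr B$.
\end{lemma}
\begin{proof}
Let $(X,S)$ be the graph, put $s_0=0$, and choose $\theta_0$ of length $r$. The worlds \textit{of a vertex} $x$ are the pairs $(x,x')$ with $xSx'$, together with three worlds $l_{x,k},y_{x,k},y'_{x,k}$ for each index $k$, including $k=0$. The classes are
\begin{align*}
\sim_a:&\quad\{(x,x'):xSx'\},\quad\{l_{x,k},y_{x,k},y'_{x,k}\};\\
\sim_b:&\quad\{(x,x'),(x',x)\},\quad\{l_{x,k},y'_{x,k}\},\quad\{y_{x,k}\}.
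\end{align*}
Other agents get the identity relation.

A rigid atom of $\psi$ holds at the worlds of $x$ iff it holds at $x$. A flexible atom of $\psi$ holds at $y_{x,k}$ and $y'_{x,k}$ iff it holds at $(x,s_k)$, and it holds nowhere else. Give a fresh name to each of the sets
\[\{(x,x),l_{x,0},l_{x,1},\dots\},\qquad\{y_{x,k},y'_{x,k}\},\qquad\{(x,x')\}\quad(x\ne x').\]
If the sequence has a last index $k$, also name each $\{y_{x,k}\}$. Let $\mathscr B$ consist of these names and $\At(\psi)$. For $k\ge1$, let $q_k$ hold exactly at the worlds $l_{x,k}$ and $y_{x,k-1}$, for all $x$.

Fix a stage $s$, and let $k$ be the largest index with $s_k\le s$. Each of $\theta_s$ and $\theta_sb$ is aware of $q_n$ iff $n>k$. So for both chains, the relation $\approx$ is generated by identifying $(x,x)$ with $l_{x,n}$ for $n\le k$, and $y_{x,n}$ with $y'_{x,n}$ for $n<k$. The $R_{\theta_s}$-class of $(x,x)$ is therefore
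\[B_{x,s}=\{(x,x'):xSx'\}\cup\{l_{x,n},y_{x,n},y'_{x,n}:n\le k\}.\]
The $R_{\theta_sb}$-classes that meet $B_{x,s}$ are of three kinds: the sets $\{(x,x'),(x',x)\}$ with $x'\ne x$; the singleton $\{y_{x,k}\}$; and one class consisting of the rest of $B_{x,s}$, which includes $(x,x)$.

Only the singleton can satisfy a flexible atom throughout. Thus $f^\circ$ holds on $B_{x,s}$ at the view $\theta_s$ iff $f$ holds at $(x,s_k)$, that is, iff it holds at $(x,s)$. Moreover, from any world of $B_{x,s}$, the string $E_aE_bE_a$ ranges exactly over $\bigcup_{xSx'}B_{x',s+1}$ at the view $\theta_{s+1}$. By induction on subformulas, for $w\in B_{x,s}$ we have $w,\theta_s\vDash\chi^\circ$ iff $\chi$ holds at $(x,s)$. If $\psi$ holds at $(x_0,0)$, it follows that $\psi^\#$ holds at the world $(x_0,x_0)$.
\end{proof}

Given $(x_0,0)$, call a point \textit{reachable} if it is reached from $(x_0,0)$ in zero or more steps. By reflexivity, if $(x,s)$ is reachable then so is $(x,s+1)$. The next lemma lets distant points share information.

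\begin{lemma}\label{sync}
If $\Box^*(\Box\chi\vee\Box\neg\chi)$ holds at $(x_0,0)$, then all reachable points of the same stage agree on $\chi$.
\end{lemma}
\begin{proof}
Let $x_0S_0x_1S_1\cdots S_{s-1}x_s$. For $n<s$, the point $(x_n,s-1)$ is reachable, and both $(x_n,s)$ and $(x_{n+1},s)$ are among its successors. These two points agree on $\chi$. Hence $(x_s,s)$ agrees with $(x_0,s)$.
\end{proof}

\subsection{Infinitely Many Depths}
We reduce from nondeterministic two-counter machines in the following form.

\begin{df}
A machine is a finite set $\Delta$ of instructions, with two distinct distinguished members $\din$ and $\dfin$. Each $\delta$ has effects $d_1(\delta),d_2(\delta)\in\{-1,1\}$, tests $\zero(\delta)\subseteq\{1,2\}$, and successors $\nxt(\delta)\subseteq\Delta$. The successor graph has no cycle of length at most two, and $\din$ has one successor and no predecessor.

For a sequence $\delta_0,\delta_1,\dots$, put $v_j(n)=\sum_{k<n}d_j(\delta_k)$. The sequence is a run if $\delta_0=\din$ and, whenever $\delta_{n+1}$ exists, we have $\delta_{n+1}\in\nxt(\delta_n)$, $v_j(n)=0$ for $j\in\zero(\delta_n)$, and $v_1(n+1),v_2(n+1)\ge0$. The machine halts if some run contains $\dfin$. It is recurrent if some run contains $\dfin$ infinitely often.
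\end{df}

An ordinary machine is put in this form by adding idle steps at the start and at the distinguished state, doubling the counters, and spending four instructions on each step. So halting is $\Sigma^0_1$-hard \cite{Minsky}, and recurrence is $\Sigma^1_1$-hard \cite{AH}.

Both reductions below use rigid atoms $c_0,c_1,c_2$, with indices modulo $3$, and the abbreviation $\Box_m\chi:=\Box(c_m\to\chi)$.

\begin{thm}\label{inf}
Let $D$ be infinite. Validity of core formulas over $D$-models is $\Pi^1_1$-hard, and some core formula has a $D$-model but no finite model. If $D$ is decidable, validity over $D$-models is $\Pi^1_1$-complete.
\end{thm}
\begin{proof}
Take a further rigid atom $o$, and flexible atoms $t_1,t_2$ and $\delta$ for $\delta\in\Delta$. Let $\psi$ be $c_0\wedge o\wedge\din\wedge t_1\wedge t_2\wedge\Box^*\chi$. Here $\chi$ says that exactly one instruction holds, and has the following further conjuncts for all $m$, $\delta$ and $j\in\{1,2\}$:
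\begin{align}
&c_m\to\Diamond(c_{m+1}\wedge\neg o),\label{a1}\\
&(\Box\delta\vee\Box\neg\delta)\wedge\big(\delta\to\Box(\delta\vee\textstyle\bigvee\nxt(\delta))\big),\label{a2}\\
&t_j\wedge c_m\wedge\delta\wedge\Box\delta\to\Box_mt_j,\label{a3}\\
&t_j\wedge c_m\wedge\delta\wedge\neg\Box\delta\to\Box_{m+d_j(\delta)}t_j,\label{a4}\\
&t_j\wedge\delta\to o\ \text{ if }j\in\zero(\delta),\qquad t_j\wedge\delta\to\neg o\ \text{ if }d_j(\delta)=-1,\label{a5}\\
&\Diamond^+(\dfin\wedge\neg\Box\dfin).\label{a6}
\end{align}
We show that $\psi^\#$ has a $D$-model iff the machine is recurrent.

Take a recurrent run. Since $D$ is infinite, there are $r\in\{1,2\}$ and $0=s_0<s_1<\cdots$ with $2s_k+r\in D$ for all $k\ge1$. On $X=\mathbb N$, relate numbers that differ by at most one. Let $c_m$ hold at the numbers congruent to $m$, and let $o$ hold at $0$ only. At stages $s_n\le s<s_{n+1}$, let $\delta_n$ be the instruction everywhere, and let $t_j$ hold at $v_j(n)$ only. Consecutive instructions differ, so $\psi$ holds at $(0,0)$. Lemma~\ref{real} gives a $D$-model of $\psi^\#$.

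Conversely, suppose that $\psi^\#$ has any model. By Lemma~\ref{sound}, $\psi$ holds at a point $(x_0,0)$ of a stage structure. By (\ref{a1}), choose $x_nS_nx_{n+1}$ such that $c_n$ holds at $x_n$, and $o$ holds at $x_n$ only for $n=0$. By (\ref{a2}) and Lemma~\ref{sync}, the reachable points of each stage have a common instruction. Applying (\ref{a6}) at every $(x_0,s)$ shows that this instruction changes from $\dfin$ infinitely often. Deleting immediate repetitions gives an infinite sequence $\delta_0,\delta_1,\dots$ that follows $\nxt$ and contains $\dfin$ infinitely often.

We prove the following by induction on $s$: if the instruction has changed $n$ times by stage $s$, then $v:=v_j(n)\ge0$ and $t_j$ holds at $(x_v,s)$. This holds for $s=0$. For the step, the point $(x_v,s)$ is reachable because $v\le n\le s$.
\begin{itemize}
\item If the instruction does not change at $s+1$, use (\ref{a3}) and reflexivity.
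\item If it changes and $d_j(\delta_n)=1$, use (\ref{a4}) and $x_vS_sx_{v+1}$.
\item If it changes and $d_j(\delta_n)=-1$, then $v\ge1$ by (\ref{a5}). Since $S_{v-1}^{-1}\subseteq S_s$, we have $x_vS_sx_{v-1}$, and (\ref{a4}) applies.
\end{itemize}
The zero tests are now correct by (\ref{a5}). So the sequence is a recurrent run.

In a finite model, $R_{\theta_s}$ and $R_{\theta_sb}$ are eventually constant by monotonicity. The flexible atoms defined in Lemma~\ref{sound} then stop changing, contrary to (\ref{a6}). Hence $\psi^\#$ has no finite model.

For the upper bound, start from a world satisfying a formula. For each world obtained, each view, and each modal subformula that fails there for a reason other than awareness, add a witnessing finite path of $\sim_i$- and $\approx_\theta$-steps. Iterating gives a countable submodel, and induction shows that it preserves the truth of subformulas. For decidable $D$, the existence of a countable $D$-model with a truth assignment obeying Definition~2 is a $\Sigma^1_1$ statement.
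\end{proof}

Theorems~\ref{fin} and \ref{inf} give the dichotomy.

\begin{cor}
For the logic of $D$-models, the following are equivalent: it is recursively enumerable; it is decidable; it has the finite model property; $D$ is finite. The same holds for its core fragment.
\end{cor}

\subsection{A Single Loss}
The last proof uses infinitely many worlds and infinitely many losses. Forbidding both does not restore axiomatizability.

\begin{df}
A one-loss model of depth $\ell$ is a finite model with a finite set $\mathscr B$ and an atom $q\notin\mathscr B$ such that $\A_\theta=\mathscr B\cup\{q\}$ for $|\theta|<\ell$, and $\A_\theta=\mathscr B$ otherwise.
\end{df}

\begin{thm}\label{one}
From a machine one can compute a core formula with the following properties. If the machine halts, the formula has a one-loss model of every sufficiently large depth. Otherwise it has no model at all.

Consequently, if a class of models contains all one-loss models of depth $\ell$ for infinitely many $\ell$, then its valid core formulas are not recursively enumerable.
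\end{thm}
\begin{proof}
The instructions are now rigid atoms, as are $z_0,z_1,z_2$. There is one flexible atom $f$, meaning that the deadline has not passed. Put $Z_j:=\Diamond^*(z_j\wedge f)$ and $d_0(\delta):=-1$. Let $\psi$ be
\[c_0\wedge\din\wedge z_1\wedge z_2\wedge\Box_0^2Z_0\wedge\Diamond^+\neg f\wedge\Box^*\chi,\]
where $\chi$ has the following conjuncts for all $m$, all $\delta\ne\dfin$ and all $j\in\{0,1,2\}$:
\begin{align}
&(\Box f\vee\Box\neg f)\wedge(\neg f\to\Box\neg f),\label{b1}\\
&c_m\wedge\delta\to\Diamond(c_{m+1}\wedge\textstyle\bigvee\nxt(\delta))\wedge\bigwedge_{k\in\zero(\delta)}z_k,\label{b2}\\
&c_m\wedge\delta\to\big(\Box_m^2Z_j\wedge\Box_{m+1}^{2-d_j(\delta)}Z_j\big)\vee\big(\Box_m^2\neg Z_j\wedge\Box_{m+1}^{2-d_j(\delta)}\neg Z_j\big),\label{b3}\\
&c_m\wedge Z_0\to Z_1\wedge Z_2.\label{b4}
\end{align}
The required formula is $\psi^\#$.

Suppose that a run first reaches $\dfin$ at step $L$. Take a path $x_0,\dots,x_L$ and label $x_n$ with $c_n$ and $\delta_n$. For $j=1,2$, attach to $x_n$ a path of length $v_j(n)$ and label its far end $z_j$. This end is $x_n$ itself if $v_j(n)=0$. Attach to $x_L$ a further path of length $L$ and label its far end $z_0$. Add all loops. Choose any $h\ge2L+2$, and let $f$ hold exactly at the stages $s\le h$.

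Now $Z_j$ holds at $(x,s)$ iff the distance from $x$ to the nearest $z_j$ is at most $h-s$. For $x=x_n$ and $j=1,2$, that distance is $\min_k(|n-k|+v_j(k))=v_j(n)$, since a counter changes by one per step. For $j=0$ it is $2L-n$, which is at least $v_1(n)$ and $v_2(n)$. This gives (\ref{b4}) and $\Box_0^2Z_0$. In each case the distance changes by $d_j(\delta_n)$ from $x_n$ to $x_{n+1}$. At $(x_n,s)$, the boxes in (\ref{b3}) reach only $(x_n,s+2)$ and $(x_{n+1},s+2-d_j(\delta_n))$, so (\ref{b3}) holds. The other conjuncts are immediate. The structure changes only at $h+1$. Lemma~\ref{real} gives one-loss models of depths $2h+3$ and $2h+4$.

Conversely, let $\psi^\#$ have a model. By Lemma~\ref{sound}, $\psi$ holds at a point $(x_0,0)$ of a stage structure. Both $f$ and $\neg f$ occur at reachable points. By (\ref{b1}) and Lemma~\ref{sync}, there is $h$ such that a reachable point satisfies $f$ iff its stage is at most $h$. By (\ref{b2}), choose $x_nS_nx_{n+1}$ and $\delta_{n+1}\in\nxt(\delta_n)$, with $\delta_0=\din$ and with $c_n\wedge\delta_n$ true at $x_n$. Continue for as long as $\delta_n\ne\dfin$.

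The point $(x_n,s)$ is reachable for $s\ge n$. By reflexivity, the stages at which $Z_j$ holds at $x_n$ form an initial segment, and this segment contains no $s>\max(n,h)$. Let $e_j(n)$ be its last element, or $-1$ if it is empty. Three observations follow:
\begin{itemize}
\item[(i)] if $e_j(n)\ge n$, then $e_j(n)\le h$;
\item[(ii)] if $n\le h$ and $z_j$ holds at $x_n$, then $e_j(n)=h$;
\item[(iii)] if $e_0(n)\ge n$, then $e_1(n),e_2(n)\ge e_0(n)$, by (\ref{b4}).
\end{itemize}
We prove by induction that
\[e_0(n)\ge n+2\qquad\text{and}\qquad e_j(n)=h-v_j(n)\quad(j=1,2).\]
For $n=0$, use $\Box_0^2Z_0$ and (ii). Assume the claim for $n$, with $\delta_n\ne\dfin$. By (iii), all three numbers $e_j(n)$ are at least $n+2$. For $s\ge n$, (\ref{b3}) implies that $Z_j$ has the same value at $(x_n,s+2)$ and at $(x_{n+1},s+2-d_j(\delta_n))$. Taking $s=e_j(n)-2$ and $s=e_j(n)-1$ gives $e_j(n+1)=e_j(n)-d_j(\delta_n)$, as required.

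By (i), $n+2\le h$, so the sequence reaches $\dfin$. By (i) and (iii), the counters are non-negative. By (\ref{b2}) and (ii), the zero tests are correct. Hence the machine halts.

Over a class as in the statement, $\neg\psi^\#$ is therefore valid iff the machine does not halt.
\end{proof}

It follows that one cannot compute how many chains a specification needs.

\begin{cor}
There is no computable function $g$ such that every core formula $\varphi$ with a one-loss model has a $\{2,\dots,g(\varphi)\}$-model.
\end{cor}
\begin{proof}
Otherwise Theorem~\ref{one} and the uniform procedure of Theorem~\ref{fin} would decide halting.
\end{proof}

\section{Lattices of State Spaces and Games}

\subsection{Lattices of State Spaces}
An alternative to chains is to let awareness depend on the state. Heifetz, Meier and Schipper \cite{HMS} do this with a lattice of state spaces. Galanis \cite{G13} drops their requirement that projections preserve knowledge, so that unawareness can cause ignorance, as it does in $\mathcal{ALPC}$.

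\begin{df}
A lattice structure has a complete lattice of disjoint non-empty spaces, ordered by $\le$, and commuting surjective projections $\omega\mapsto\omega_T$ for $T\le S(\omega)$. Here $S(\omega)$ is the space of $\omega$. For $i\in\{a,b\}$, each state $\omega$ has a set $\Pi_i(\omega)$ contained in one space $S_i(\omega)\le S(\omega)$. For all $T\le S(\omega)$, we require:
\begin{itemize}
\item generalized reflexivity: $\omega_{S_i(\omega)}\in\Pi_i(\omega)$;
\item stationarity: $\omega'\in\Pi_i(\omega)$ implies $\Pi_i(\omega')=\Pi_i(\omega)$;
\item preservation of ignorance: $S_i(\omega_T)\le S_i(\omega)$, and $\Pi_i(\omega)$ projects into $\Pi_i(\omega_T)$;
\item preservation of awareness: $\omega\in\Pi_i(\omega)$ implies $\omega_T\in\Pi_i(\omega_T)$.
\end{itemize}
Each atom is defined on the spaces above some base space, and projections between these spaces preserve its value.
\end{df}

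We interpret core formulas with the knowledge clause of \cite{HMS}. A formula is defined where all its atoms are. The formula $E_i\varphi$ is true at $\omega$ iff $\varphi$ is defined and true throughout $\Pi_i(\omega)$. As before, $E^*$ is the conjunction of all iterations.

\begin{thm}\label{lat}
Satisfiability of core formulas in lattice structures is $\Sigma^1_1$-hard.
\end{thm}
\begin{proof}
It is $\Sigma^1_1$-hard to decide whether a finite set of tiles can tile $\mathbb N^2$ with a given tile $t^*$ infinitely often in the first column \cite{Harel}. A \textit{colour} is a tuple $(t,m,n,o)$ with $t$ a tile, $m,n\in\mathbb Z_3$ and $o\in\{0,1\}$. Its $\mathsf H$-successors are the colours $(t',m+1,n,0)$ where $t'$ fits to the right of $t$. Its $\mathsf V$-successors are the colours $(t',m,n+1,o)$ where $t'$ fits above $t$.

Take an atom $r$ and an atom $p_\gamma$ for each colour, and put $\bar\gamma:=\hat E_aE_bp_\gamma$. Let $\mathsf H_\gamma$ and $\mathsf V_\gamma$ be the disjunctions of $\bar\gamma'$ over the respective successors $\gamma'$ of $\gamma$. Let $\mathsf F_\gamma$ be the disjunction of $\bar\gamma'$ over the colours with tile $t^*$, with $o=1$, and with $n$-coordinate different from that of $\gamma$. Let $\chi$ say that exactly one $\bar\gamma$ holds, and that for all $\gamma$
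\begin{gather*}
\bar\gamma\wedge r\to E_b(\bar\gamma\vee\mathsf H_\gamma),\qquad\bar\gamma\wedge\neg r\to E_b(\bar\gamma\vee\mathsf V_\gamma),\\
\bar\gamma\to\hat E_a\hat E_b\mathsf H_\gamma,\qquad\bar\gamma\to\neg E^*\neg\mathsf F_\gamma\quad\text{if $\gamma$ has }o=1.
\end{gather*}
We show that $E^*\chi\wedge\bigvee_{\gamma:\,o=1}\bar\gamma$ is satisfiable iff a recurrent tiling exists.

Given a tiling, colour $(k,l)$ by its tile, the residues of $k$ and $l$, and $o=1$ iff $k=0$. Index the spaces by $\pi=(k,l)\in(\mathbb N\cup\{\infty\})^2$, a larger index giving a lower space. Every space is a copy of
\[\{*\}\cup\{r_k,u_k:k\ge1\}\cup\{y_\rho:\rho\in\mathbb N^2\},\]
and projections are the identity on this set. The atom $r$ holds at the $r_k$, and $p_\gamma$ holds at those $y_\rho$ for which $\rho$ has colour $\gamma$.

In the space $\pi=(k,l)$, agent $a$ has a partition. Its \textit{main class} consists of $*$, the $r_{k'}$ with $k'\le k+1$, the $u_{l'}$ with $l'\le l+1$, and the $y_\rho$ with $\rho\le\pi$ coordinatewise. Its other classes are singletons. Agent $b$ has the class $\{*\}\cup\{y_\rho:\rho\le\pi,\ \rho\ne\pi\}$ and a singleton for each other $y_\rho$. At $r_{k'}$ she considers only $r_{k'}$ in the space $(\max(k,k'),l)$. At $u_{l'}$ she considers only $u_{l'}$ in the space $(k,\max(l,l'))$. Classes grow with $\pi$, and the four conditions follow directly. From $*$ in the space $(0,0)$, exactly the main classes of finite index are reachable. On each of them $\bar\gamma$ holds only for the colour of the index, as witnessed by $y_\pi$. So the formula holds there.

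For the converse, extend the notation by $\omega_T:=\omega_{T\wedge S(\omega)}$. We first show that $S_i(\omega_T)$ equals $U:=S_i(\omega)\wedge T$. Preservation of ignorance gives $S_i(\omega_T)\le U$. Generalized reflexivity, stationarity and preservation of awareness give $S_i(\omega_U)=U$. Preservation of ignorance then gives $U\le S_i(\omega_T)$. Hence \textit{steps project}:
\[\omega'\in\Pi_i(\omega)\quad\text{implies}\quad\omega'_T\in\Pi_i(\omega_T).\]
If also $T\le S(\omega')$, the projected step is reversible, as we see by projecting $\omega_{S(\omega')}\in\Pi_i(\omega')$.

Let the formula hold at some state, and let $\omega^0$ be an $a$-successor of that state. All states reachable from $\omega^0$, including $\omega^0$, satisfy $\chi$ and so have a colour. The colour of $\omega^0$ has $o=1$. An $a$-step preserves the colour. A $b$-step preserves it or moves to a successor, in the direction determined by $r$. Because of the residues modulo $3$, a reversible step preserves the colour.

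Let $\omega$ be reachable and $T=S(\omega)$. Project a path from $\omega^0$ to $\omega$ into $T$ and reverse it. This shows that $\omega^0_T$ is reachable and has the colour of $\omega$. So the reachable states of $T$ have a common colour $c(T)$. It also follows that the projection to $T$ of any path from $\omega^0$ consists of reachable states.

By $\chi$, there is a path from $\omega^0$ made of double steps, first by $a$ and then by $b$, each of which moves to an $\mathsf H$-successor. Its $b$-steps start at $r$-states. Let $X_k$ be its space after $k$ double steps. By the last conjunct of $\chi$, there is another path from $\omega^0$ that changes $n$ infinitely often and meets the tile $t^*$ with $o=1$ infinitely often. It has $o=1$ throughout, since no step changes $o$ from $0$ to $1$. Thus it makes no $\mathsf H$-move. Let $Y_l$ be its space after $l$ steps.

Put $c(k,l)=c(X_k\wedge Y_l)$. Projecting the two paths shows that $c(k+1,l)$ equals $c(k,l)$ or is an $\mathsf H$-successor of it, and that $c(k,l+1)$ equals $c(k,l)$ or is a successor of either kind. Let $m_0$ be the $m$-coordinate of $c(0,0)$. Then $c(k,l)$ has $m$-coordinate $m_0+k$. This is true on the axes. At $(k+1,l+1)$ it follows by induction, since $\{k,k+1\}\cap\{k+1,k+2\}=\{k+1\}$ modulo $3$. So all horizontal moves are $\mathsf H$-moves and no vertical move is. The $n$-coordinate is constant on each row. Hence each row either repeats the preceding row or consists of its $\mathsf V$-successors. Deleting repeated rows gives a recurrent tiling.
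\end{proof}

\subsection{Games}
In this subsection $\mathcal G=\{a,b\}$. A \textit{game} has finite action sets and rational payoffs that depend on both actions and on a finite set $Q$ of atoms. An \textit{environment} is a finite model with $Q\subseteq\A_\theta$ for all $\theta$, together with a common prior of full support. So every imagined player knows the game, and awareness affects only information. We adapt Feinberg's equilibrium notion \cite{Feinberg} to this setting.

\begin{df}
An equilibrium assigns to each chain $\theta$ a map $\sigma_\theta$ from $R_\theta$-classes to mixed actions of its last player, such that:
\begin{itemize}
\item[(E1)] on every class, $\sigma_\theta$ is a best response to $\sigma_{\theta j}$, where $j$ is the other player;
\item[(E2)] $\sigma_\theta=\sigma_{\theta'}$ whenever $\theta$ and $\theta'$ end with the same player and $R_{\theta u}=R_{\theta'u}$ for all words $u$.
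\end{itemize}
An action of $a$ is $D$-playable if $\sigma_{(a)}$ uses it with positive probability in some equilibrium of some environment based on a $D$-model.
\end{df}

For $D=\emptyset$, the pair $\sigma_{(a)},\sigma_{(a,b)}$ is an ordinary Bayesian Nash equilibrium. An action is then playable iff it occurs in a Bayes correlated equilibrium for some distribution on the values of $Q$ \cite{BM}. This is a linear programming problem.

\begin{thm}\label{game}
For every infinite $D$, it is undecidable whether a given action of a given game is $D$-playable.
\end{thm}
\begin{proof}
Given a machine, let $Q=\{p,o\}$. The \textit{direction} of a world for $a$ is $+1$ if $p$ holds and $-1$ otherwise. For $b$ it is the opposite. Each player has the actions $\mathsf{stop}$ and $\mathsf{exit}$, and the triples $(\delta,\delta',J)$ with $\delta\ne\dfin$, $\delta'\in\nxt(\delta)$ and $J\subseteq\{1,2\}$. Such a triple has \textit{instruction} $\delta$ and \textit{carries} the counters in $J$. The instruction of $\mathsf{stop}$ is $\dfin$, and $\mathsf{exit}$ has none.

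The action $\mathsf{stop}$ pays $0$. The action $\mathsf{exit}$ pays $-2$ in direction $+1$, and $1$ in direction $-1$. At a world of direction $e$, the triple $(\delta,\delta',J)$ pays $0$ if all the following conditions hold, and $-1$ otherwise:
\begin{itemize}
\item[(a)] the opponent's action has instruction $\delta'$;
\item[(b)] if $j\in J$ and $d_j(\delta)=e$, the opponent stops or carries $j$;
\item[(c)] if $J\cap\zero(\delta)\ne\emptyset$, then $e=+1$;
\item[(d)] if $j\in J$, $d_j(\delta)=-1$ and $e=+1$, then $o$ is false;
\item[(e)] if $\delta=\din$ and $J\ne\emptyset$, then $o$ is true.
\end{itemize}
Let $\alpha=(\din,\delta',\{1,2\})$, where $\delta'$ is the successor of $\din$. We show that $\alpha$ is $D$-playable iff the machine halts. Write $\eta_t$ for the chain of depth $t+1$ that starts with $a$.

Suppose that $\alpha$ is played. Wherever a triple is played, comparison with $\mathsf{stop}$ shows that (a)--(e) hold at every world of the class, against every action played there at the next chain. Comparison with $\mathsf{exit}$ shows that the class contains a world of direction $+1$.

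We construct worlds $w_t$ and instructions $\delta_t$ until $\dfin$ appears. Choose $w_0$ of direction $+1$ in a class on which $\alpha$ is played. It satisfies $o$ by (e). For $n\le t$ with $n\equiv t\pmod2$, let $B(n,t)$ be the $R_{\eta_t}$-class of $w_{n-1}$, or of $w_0$ if $n=0$. The induction hypothesis is that all actions played at $\eta_t$ on these classes have one instruction $\delta_t$. For $t=0$ we consider only $\alpha$.

If $\delta_t\ne\dfin$, these actions are triples. For $t\ge1$, choose $w_t\in B(t,t)$ of direction $+1$ for the last player of $\eta_t$. By monotonicity, $B(n,t)$ contains $w_n$ with direction $+1$, and for $n\ge1$ it contains $w_{n-1}$ with direction $-1$. A triple on $B(n,t)$ faces the actions on $B(n+1,t+1)$ at the first of these worlds, and those on $B(n-1,t+1)$ at the second. So (a) gives a common instruction $\delta_{t+1}\in\nxt(\delta_t)$.

By induction using (b) and (d), we have $v_j(t)\ge0$, and some triple played on $B(v_j(t),t)$ carries $j$ unless $\delta_t=\dfin$. The zero tests are correct by (c). Thus the $\delta_t$ form a run. The model is finite, so $R_{\eta_{t+2}}=R_{\eta_t}$ for large $t$. If the run never reached $\dfin$, then (E2) would give $\delta_{t+2}=\delta_t$ for large $t$, a forbidden cycle. Hence the machine halts.

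Conversely, let a run first reach $\dfin$ at step $L$, and put $K=L+2$. Take worlds $w_0,\dots,w_K$, with $p$ true at even indices and $o$ true at $w_0$ only. Put $B_0=\{w_0\}$ and $B_n=\{w_{n-1},w_n\}$ for $1\le n\le K$, and add $w_K$ to $B_{K-1}$. The even-indexed sets form the partition of $a$, and the odd-indexed sets that of $b$. Name each world by an atom. Take two disjoint copies of this structure that differ only in a new atom $q$, with the uniform prior. Make it a one-loss model of depth $\ell\in D$, where $\ell>L+1$.

In every class, at least a third of the worlds have direction $+1$. So no action has positive expected payoff. For $t<L$, let $\sigma_{\eta_t}$ play $(\delta_t,\delta_{t+1},\{j:v_j(t)=n\})$ on the copies of each $B_n$ of its player. Let all other chains play $\mathsf{stop}$. Counters are carried only on classes $B_n$ with $n<L$, and (a)--(e) follow from the definition of a run. Every chosen action therefore pays $0$, which gives (E1). The two copies merge exactly at depth $\ell$. So (E2) relates distinct chains only when both have depth at least $\ell$, and all such chains play $\mathsf{stop}$. Finally, $\sigma_{(a)}$ plays $\alpha$ on $B_0$.
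\end{proof}

\section{Related Work}
The indistinguishability relation comes from Kubono, Racharak and Tojo \cite{KRT}, and chains of arbitrary finite depth come from Kubono \cite{K}. Later work \cite{K26} translates fragments of a related logic into the structures of \cite{HMS}. None of these papers treats common explicit knowledge. The definition of $E^*_G$ is ours, and our proofs do not use the Hilbert system of \cite{K}. Galanis \cite{G11} axiomatizes his structures in a language with one knowledge modality for each sublanguage. Theorem~\ref{lat} concerns a different language, with one modality for each agent and common knowledge.

Undecidability in logics of awareness was known with quantifiers over formulas, where Halpern and R\^ego \cite{HR09} still obtain an axiomatization. Highly undecidable epistemic logics are known with iterated announcements \cite{MM}, and with quantified announcements and common knowledge \cite{GK}. The closest precedent for Theorem~\ref{inf} is the work of Halpern and Vardi \cite{HV}, in which common knowledge and time give $\Pi^1_1$-complete logics for agents who do not learn or do not forget. Our monotonicity property resembles their condition of no learning, and we follow their idea of laying out a computation along knowledge in one direction and time in the other. Their language has temporal operators and their valuations vary with time. Here both must be produced by losses of awareness.

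Confluence, which drives Theorem~\ref{lat}, is a known source of grids in modal logic; see for instance \cite{KSZ}. Comparisons of distances were used for undecidability in \cite{STWZ}, with a primitive comparison operator. In Theorem~\ref{one} the comparison is obtained from a single deadline.

In game theory, Feinberg \cite{Feinberg} indexes views of a game by sequences of players. Halpern and R\^ego \cite{HR14} raise the question of how much higher-order unawareness matters. Theorem~\ref{game} gives one answer for predictions across all information structures, in the sense of Bergemann and Morris \cite{BM}.

\section{Conclusion}
We extended $\mathcal{ALPC}$ with common explicit knowledge and classified the resulting logics by the depths at which awareness may shrink. With at least two agents and infinitely many atoms, a recursive axiomatization exists exactly when these depths are bounded. For each fixed bound, the logic has the same complexity as ordinary common knowledge. Bounding the number of lost concepts, even by one, does not replace a bound on depth.

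Several questions remain. Our reductions use common knowledge of ignorance, and it would be useful to classify the fragments that restrict what may be commonly known. For three or more agents, our lower bounds use the common knowledge of a two-agent subgroup, and we have not treated the language with only the full group. Finally, the games in Theorem~\ref{game} have payoff ties, and we do not know whether the theorem holds for strict equilibria.

\end{document}
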